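# Local solutions to partitioned problems without knowing the partition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partitioned optimization framework of Audet, Bouchet and Bourdin finds local solutions to large discontinuous problems by searching over $d$ partition indices. It requires the partition and a solver for the subproblems. This work shows that neither is needed for objective functions on $\mathbb R^n$ of the form $g+h\circ f$. Here $g$ and the submersion $f:\mathbb R^n\to\mathbb R^d$ have bounded derivatives up to order three and satisfy a generic regularity condition, while $h$ may be discontinuous but is ample in a quantitative sense. We give a deterministic covering step that uses only exact values of the objective function and bounds on these data. Given a point and a small $\varepsilon$, it either improves the point by $\varepsilon/2$ or certifies that it is $\varepsilon$-optimal on a ball. The radius of this ball is inverse polynomial in $n$ and independent of $\varepsilon$. For fixed bounds, and $h$ piecewise Lipschitz with a cone condition, the step makes $n^{O(d)}\varepsilon^{-d}$ evaluations. The exponent of $\varepsilon$ is optimal even when the partition is known. Exponentially many evaluations in $n$ are necessary if the radius is constant, or if the third-derivative bound or the regularity condition is removed.

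## 1 Introduction

This work studies how many evaluations are needed to find a local solution to a discontinuous problem whose difficulties depend on a few *unknown* nonlinear combinations of the variables. When these combinations are known, the *partitioned optimization framework* (POf) [1] fixes them, solves the remaining subproblem, and tunes their values by derivative-free optimization. We prove that, under smoothness and regularity assumptions, a blackbox method certifies local optimality with the same dependence on the accuracy. Section 1.1 motivates the question, Section 1.2 states the results, Section 1.3 relates them to earlier work, and Section 1.4 describes the remainder of the paper.

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, and $e_1,\dots,e_n$ for the coordinate vectors. The closed ball of centre $y$ and radius $r$ is $\mathbb B(y,r)$, and $\mathbb B(r)\triangleq\mathbb B(0,r)$. For $I\subseteq\{1,\dots,n\}$, the matrix $E_I$ has columns $(e_i)_{i\in I}$. A point $y$ is an *$(r,\varepsilon)$-local solution* for $\varphi$ if $\varphi(y)\le\inf\varphi(\mathbb B(y,r))+\varepsilon$.

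### 1.1 Motivation and motivating example

Consider
$$\varphi(y)=\|y\|^2+h\big(\theta^\top y-\|y\|^2\big),$$
where $\theta\in\mathbb R^n$ is a unit vector and $h$ is Lipschitz except for a few jumps. We ask whether the origin is an $(r,\varepsilon)$-local solution, for a fixed $r$ and an arbitrarily small $\varepsilon$.

If $\theta$ is known, the POf reduces this question to a one-dimensional search, and $O(1/\varepsilon)$ subproblems answer it. If only values of $\varphi$ are available, the improving points may fill a thin patch of diameter about $\sqrt\varepsilon$ in an unknown direction. The covering step of [2] eventually finds this patch, but it samples the whole ball, which takes $\varepsilon^{-\Omega(n)}$ points. Stationarity tests do not answer the question, because $h$ may have many local minimizers within the radius $r$. Theorem 1 answers it, up to a factor two in $\varepsilon$, with $n^{O(1)}/\varepsilon$ evaluations and $r=n^{-O(1)}$.

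Our method exchanges the two levels of the POf. It first minimizes over $d$ coordinates transversal to the hidden partition. The result is a minimum of smooth functions, and it is nearly a quadratic plus a function of $d$ linear forms. A Newton step therefore lands near a minimizer as soon as its starting point is correct in $O(d)$ unknown directions, and a short list of sparse perturbations contains such a starting point. Finally, all competitive points lie near a $d$-dimensional manifold, so few of them need to be kept at each scale.

### 1.2 Contributions

Consider the problem
$$\underset{y\in\mathbb R^n}{\text{minimize}}\quad\varphi(y),\tag{P}$$
where $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is accessible only through exact evaluations. Fix an integer $d\in[1,n]$ and reals $a\ge1$ and $M\ge2$. The following assumptions concern one point $y$ with $\varphi(y)<+\infty$. The objects $m,g,f,h$ are unknown and may depend on $y$.

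**Assumption 1** (hidden partition). On $\mathbb B(y,1/M)$, the function $\varphi$ is bounded below and equals $g+h\circ f$, where $f$ takes values in $\mathbb R^m$, $0\le m\le d$, and $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$. On this ball, $g$ and $f$ are $C^3$ and their derivatives of orders one to three have norm at most $M$. The $m$ singular values of $Df(y)$ are at least $1/M$.

**Assumption 2** (ampleness). For all $x\in f(\mathbb B(y,1/M))$ and all $t\in\,]0,1/M]$, there exists $x'\in\mathbb B(x,t)$ such that $h\le h(x)+t$ on $\mathbb B(x',t^a/M)$.

**Assumption 3** (regular subproblems). For all $\lambda\in\mathbb R^m$ with $\|\nabla g(y)-Df(y)^\top\lambda\|\le1/M$, the matrix $\mathcal L=\nabla^2g(y)-\sum_i\lambda_i\nabla^2f_i(y)$ satisfies
$$\|\mathcal Lw\|^2+\|Df(y)w\|^2\ge\|w\|^2/M^2\qquad\text{for all }w\in\mathbb R^n.$$

The partition sets are the level sets of $f$. Assumption 2 quantifies the ample continuity sets of [1, 2], and it holds with $a=1$ for piecewise Lipschitz functions with a cone condition. Assumption 3 allows nonconvex subproblems and bifurcating solutions. Section 3 gives examples and explains in which sense it is generic.

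Our main contribution is a covering step whose exponent in $\varepsilon$ does not depend on $n$.

**Theorem 1.** There exist an absolute constant $C$ and a radius $r\ge(Mn)^{-C}$, depending only on $M$ and $n$, such that the following holds for all $\varepsilon\in\,]0,r^3]$. Algorithm 1 is deterministic, receives only $y,d,a,M,\varepsilon$, and evaluates $\varphi$ at most
$$(Mn)^{Cad}\,\varepsilon^{-ad}$$
times. If Assumptions 1–3 hold at $y$, and $y$ is not an $(r,\varepsilon)$-local solution, then it returns a point $y'$ with $\varphi(y')\le\varphi(y)-\varepsilon/2$.

Since $r$ is independent of $\varepsilon$, we recover the type of guarantee given by [1, Theorem 1].

**Corollary 1.** Assume that $\Delta\triangleq\varphi(y^0)-\inf\varphi$ is finite and that Assumptions 1–3 hold at all points of $\{\varphi\le\varphi(y^0)\}$.

a) For $\varepsilon\in\,]0,r^3]$, at most $1+2\Delta/\varepsilon$ calls to Algorithm 1 produce an $(r,\varepsilon)$-local solution.

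b) Let $y^k$ be obtained in this way from $y^{k-1}$, with tolerances $\varepsilon_k\to0$. Every accumulation point $y^*$ of $(y^k)$ satisfies $\lim_k\varphi(y^k)=\inf\{\varphi(y):\|y-y^*\|<r\}$. If $\varphi$ is lower semicontinuous at $y^*$, then $y^*$ is a local solution to (P).

Our auxiliary contribution shows that the exponent, the small radius, the third derivatives and the regularity condition in Theorem 1 are all needed.

**Theorem 2.** Let $M$ be a large enough absolute constant, $r\in\,]0,1]$ and $\varepsilon\in\,]0,r^4/32]$. Consider the functions that are bounded below, are finite at $0$, and satisfy Assumptions 1–3 at all points of $\{\varphi\le\varphi(0)\}$. Suppose that, on each of them, a possibly randomized algorithm makes at most $N$ evaluations and returns, with probability at least $1/2$, an $(r,\varepsilon)$-local solution or a point of value less than $\varphi(0)$. Then:

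a) $2(N+1)\ge\big(r/(8(4\varepsilon)^a)\big)^d$, even if $g$ and $f$ are known;

b) $2(N+1)\ge e^{nr/4}$;

c) $2(N+1)\ge e^{n/882}$ if the class is enlarged by removing either the bound on third derivatives or Assumption 3.

These results concern evaluation complexity. The constant $C$ is large, and we do not propose Algorithm 1 as a practical solver.

### 1.3 Literature review

The POf is due to Audet, Bouchet and Bourdin [1]. They illustrate it on objective functions of the form $g+h\circ f$, and they observe that it does not apply to blackboxes. The revised version of their work also leaves the choice of the partition to the user. Their convergence theory rests on the covering step [2], which strengthens the analysis of direct search for discontinuous functions in [13]. These guarantees are asymptotic. Structure-aware methods such as [8] require access to the components of the objective function.

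Hidden *linear* structure is well studied when $\varphi(y)=h(Ay)$. Random embeddings optimize such functions without knowing $A$ [4, 14], and $A$ can be learned when $h$ is smooth [5]. These methods use that $\varphi$ is constant on the partition sets. In our setting the partition sets are curved, and each of them carries an optimization problem of dimension at least $n-d$.

Unknown nonsmooth structure can be exploited under convexity, as in [10]. For smooth nonconvex functions, second-order stationary points can be computed efficiently [12]. For general Lipschitz functions, even approaching a nearly stationary point takes exponentially many queries in the dimension [7]. We know of no earlier bound, polynomial in $n$ for fixed $d$, for $(r,\varepsilon)$-local solutions under Assumptions 1–3.

The proof borrows three ideas. Removing nonsmoothness by a transversal minimization underlies the $\mathcal U$-Lagrangian [9]. Counting near-optimal cells at each scale is standard in branch and bound [11]. Lemma 1 is the maximal-volume principle [6]. The lower bounds follow the classical method of hiding a well.

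### 1.4 Outline of this work

Section 2 states the algorithm and proves the results. Section 3 presents classes of problems that satisfy the assumptions. Section 4 discusses limitations and open questions.

## 2 The covering step and the proofs of Theorems 1 and 2

### 2.1 The covering step

Translate the variables and the values so that $y=0$ and $\varphi(0)=0$. With $c_0$ a large absolute constant, set
$$Q\triangleq Mn,\qquad\delta\triangleq Q^{-c_0},\qquad R\triangleq\delta^{10},\qquad r\triangleq\frac R{16n},\qquad s_0\triangleq2r.$$
Given a set of coordinates $I$, write $E\triangleq E_I$. For each scale $s>0$, define
$$\mathcal G_s\triangleq\frac{(Rs)^{2a}}{Q^2}\,\mathbb Z^{|I|}\cap\mathbb B(s/\delta^3),\qquad\Psi_s(z)\triangleq\min_{u\in\mathcal G_s}\Big\{\varphi(z+Eu)+\tfrac12\|u\|^2\Big\}.$$
One evaluation of $\Psi_s$ costs $|\mathcal G_s|$ evaluations of $\varphi$. Let $\mathcal D$ be the set of vectors of $(R/n)\mathbb Z^n\cap\mathbb B(2n)$ with at most $7d$ nonzero entries.

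**Algorithm 1** (covering step for a hidden partition)

As soon as an evaluation of $\varphi$ gives a value at most $-\varepsilon/2$, the algorithm *succeeds* and returns that point. For each $I$ with $|I|\le d$ and each $u_0\in R^3\mathbb Z^{|I|}\cap\mathbb B(R/4)$, it runs the following *branch*.

1. **Poll step.** Evaluate $\Psi_{\sqrt R}$ at $0$ and at all $\pm Re_i$.

2. **Curvature step.** Set $z_0\triangleq Eu_0$, $\sigma\triangleq R/2$ and $\tau\triangleq R^{3/2}$. Let $A$ be the symmetric part of the matrix with entries
$$\frac{\Psi_{s_0}(z_0+\sigma e_j+\tau e_i)-\Psi_{s_0}(z_0+\sigma e_j)-\Psi_{s_0}(z_0+\tau e_i)+\Psi_{s_0}(z_0)}{\sigma\tau}.$$
Let $V$ be the span of the eigenvectors of $A$ with eigenvalue less than $\delta$, and let $P_+$ be the orthogonal projector onto $V^\perp$.

   If $\dim V>5d$, let $V_0$ be the span of orthonormal eigenvectors for the $d+1$ lowest eigenvalues. Evaluate $\Psi_{s_0}(Rw)$ for all $w$ in a $\delta$-net of the unit sphere of $V_0$ of size at most $(3/\delta)^{d+1}$, and end the branch.

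   Otherwise, set $s\triangleq s_0$ and $\mathcal C\triangleq\{0\}$.

3. **Newton step.** For each $z\in\mathcal C+s\mathcal D$, compute the vector $v$ with entries $v_i=(\Psi_s(z+Rse_i)-\Psi_s(z))/(Rs)$. For each $\beta\in s\mathbb Z\cap[0,s/R^2]$, evaluate $\Psi_s$ at the *Newton point*
$$z^+\triangleq z-(A+\beta\,\mathrm{Id})^{-1}P_+(v+\beta z),$$
where the inverse is taken on $V^\perp$.

4. **Selection step.** Set $b\triangleq\delta^2s$. If $b\le\sqrt\varepsilon$, end the branch. Otherwise, let $\mathcal K$ be the set of Newton points $z^+$ just computed that satisfy $\|z^+\|\le R/4$ and $\Psi_s(z^+)\le b^2$. Evaluate $\Psi_s(z^+\pm be_i)$ for all $z^+\in\mathcal K$ and all $i$.

5. **Update step.** Replace $s$ by $\delta s$. Replace $\mathcal C$ by a maximal subset of $\mathcal K$ with mutual distances at least $s/2$. If $|\mathcal C|>s^{-d}$, end the branch. Otherwise, go to Step 3.

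If a finite difference involves an infinite value, the branch (in Step 2) or the point $z$ (in Step 3) is skipped. If all branches end without success, the algorithm returns $y$.

### 2.2 Proofs of Theorems 1 and 2

We begin with Theorem 2. Section 2.2.2 then describes the function that the $\Psi_s$ approximate, Section 2.2.3 analyzes one good branch, and Section 2.2.4 proves Theorem 1.

#### 2.2.1 Proof of Theorem 2

In each case we construct a fixed function $\varphi_0\ge0$ with $\varphi_0(0)=0$, and a random function $\varphi\le\varphi_0$ that equals $\varphi_0$ outside a random set $\mathcal W$. Every point of value less than $\varphi(0)$ then lies in $\mathcal W$. We check that every $(r,\varepsilon)$-local solution does too.

Suppose that each fixed point lies in $\mathcal W$ with probability at most $\pi$. Run the algorithm on $\varphi_0$. With the same random choices, it can succeed on $\varphi$ only if one of these $N$ queries, or the output, lies in $\mathcal W$. Hence $2(N+1)\ge1/\pi$. Throughout, $\rho\triangleq r/2$.

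**Statement a).** Write $y=(x,z)\in\mathbb R^d\times\mathbb R^{n-d}$, and take $f(y)=x$, $g(y)=\|z\|^2$ and
$$h(x)=\tfrac12\operatorname{dist}(x,\mathbb B(r/4))-\tfrac12\big(4\varepsilon-\|x-x^*\|^{1/a}\big)_+.$$
Let $\varphi_0$ be obtained by omitting the last term. Draw $x^*$ uniformly from a maximal $2(4\varepsilon)^a$-separated subset of $\mathbb B(r/4)$, which has at least $(r/(8(4\varepsilon)^a))^d$ elements. The sets $\mathcal W=\{y:\|x-x^*\|<(4\varepsilon)^a\}$ are disjoint. Assumptions 1 and 3 are immediate, and Assumption 2 holds with $x'=x$.

Let $y\notin\mathcal W$. If $\|z\|>r/2$, shortening $z$ by $r/2$ gains at least $r^2/4$. If $\|x\|>r/2$, shortening $x$ by $r/4$ gains at least $r/8$. Otherwise $(x^*,0)\in\mathbb B(y,r)$, and moving there gains at least $2\varepsilon$. Thus $y$ is not an $(r,\varepsilon)$-local solution.

**Statement b).** Let $\theta$ be uniform on the unit sphere. We use the cap bound $\mathbb P(\theta^\top w\ge t)\le e^{-nt^2/2}$ for unit $w$ and $0\le t<1$ [3, Lemma 2.2].

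Set $c=(1+\rho)\theta$, $\mathcal W=\mathbb B(c,1)$ and $\varphi(y)=\|y\|^2-2\cdot\mathbf 1_{\mathcal W}(y)$. Points of $\mathcal W$ satisfy $\theta^\top y/\|y\|\ge(1-(1+\rho)^{-2})^{1/2}\ge\sqrt\rho$, so we may take $\pi=e^{-nr/4}$.

Let $\varphi(y)\le0$, so that $\|y-c\|\le3/2$. If $\|y-c\|<1/2$, the assumptions hold with $m=0$. Otherwise take $g=\|\cdot\|^2$, $f=\|\cdot-c\|^2$ and $h=-2\cdot\mathbf 1_{]-\infty,1]}$. Assumption 1 is clear, and Assumption 2 holds with $x'=x-t$. The condition $\|2c+2(1-\lambda)(y-c)\|\le1/M$ forces $|1-\lambda|\ge1/2$. Since $\mathcal L=2(1-\lambda)\mathrm{Id}$, Assumption 3 holds.

A point $y\notin\mathcal W$ with $\|y\|>\rho$ gains at least $\rho^2>\varepsilon$ by moving a distance $\rho$ towards the origin. A point $y\notin\mathcal W$ with $\|y\|\le\rho$ gains more than $\varepsilon$ by moving to $\rho\theta$.

**Statement c).** Let $y_\perp$ be the component of $y$ orthogonal to $\theta$. For $k\in\{2,4\}$, set
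$$\omega(y)=\Big(1-4(\theta^\top y-1)^2-\tfrac1{100}\|y_\perp\|^2\Big)_+^4,\qquad\varphi(y)=\|y\|^k-2\rho^k\omega(y/\rho).$$
Let $\mathcal W$ be the support of $\omega(\cdot/\rho)$. On $\mathcal W$ we have $\theta^\top y\ge\|y\|/21$, so we may take $\pi=e^{-n/882}$. Since $\varphi(\rho\theta)=-\rho^k$ and $\rho^k>\varepsilon$, the two moves from b) exclude all points outside $\mathcal W$.

Take $g=\varphi$, $f(y)=\theta^\top y$ and $h=0$. For $k=4$, Assumptions 1 and 2 hold. For $k=2$, they hold except for the bound on third derivatives. In that case the Hessian of $\omega$ along $\theta^\perp$ is at most $0.48\,\mathrm{Id}$. Hence $\nabla^2g$, which is bounded by an absolute constant, is at least $\mathrm{Id}$ along $\theta^\perp$. This gives Assumption 3. □

#### 2.2.2 Lemmas on the transversal minimization

From now on, Assumptions 1–3 hold at $y=0$, and $\varepsilon\le r^3$. After translating $h$, we have $f(0)=0$. We assume that Algorithm 1 does not succeed. All branches are then run, and
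$$\text{every computed value of }\varphi,\text{ hence of each }\Psi_s,\text{ exceeds }-\varepsilon/2.\tag{1}$$

We write $X\lesssim Y$ for $X\le Q^cY$, and $O^*(Y)$ for a quantity whose norm is $\lesssim Y$. Here $c$ is an absolute constant **independent of $c_0$**. Finitely many such constants occur. We choose $c_0$ last, so large that every such factor $Q^c$ is at most $\delta^{-1/4}$ and $\delta$ is below any required absolute threshold.

**Lemma 1.** If the $k$ singular values of a $k\times n$ matrix $S$ are at least $\kappa>0$, then some $I$ with $|I|=k$ satisfies $\|(SE_I)^{-1}\|\le n/\kappa$.

**Proof.** Choose $I$ maximizing $|\det SE_I|$. By Cramer's rule, all entries of $(SE_I)^{-1}S$ lie in $[-1,1]$, so this matrix has norm at most $n$. Multiply it on the right by the pseudoinverse of $S$. □

Let $J\triangleq Df(0)$ and $T\triangleq\ker J$. Fix $I$ given by Lemma 1 for $J$, so that $\|(JE)^{-1}\|\le Q$. For $\|z\|,\|x\|\le1/(16Q^4)$, the map $u\mapsto u-(JE)^{-1}(f(z+Eu)-x)$ is a $\frac12$-contraction of $\mathbb B(1/(4Q^2))$ into itself. This ball therefore contains a unique solution $u=U(z,x)$ to
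$$f(z+Eu)=x.$$
We have $U(0,0)=0$. Implicit differentiation shows that the derivatives of $U$ up to order three are $O^*(1)$.

Let $\bar h$ be the lower semicontinuous envelope of $h$. It is bounded below near $0$ by Assumption 1. Define
$$G(z,x)\triangleq g(z+EU(z,x))+\tfrac12\|U(z,x)\|^2,\qquad W(z,x)\triangleq\bar h(x)+G(z,x).$$
The derivatives of $G$ of orders one to three are $O^*(1)$.

Set $F(y,\lambda)\triangleq\nabla g(y)-Df(y)^\top\lambda$. With $y=z+EU(z,x)$, we have $D_zU=-(Df(y)E)^{-1}Df(y)$. Hence
$$\nabla_zG(z,x)=F(y,\lambda(z,x)),\qquad E^\top\nabla_zG(z,x)=-U(z,x),\tag{2}$$
where $\lambda(z,x)\triangleq(Df(y)E)^{-\top}(E^\top\nabla g(y)+U(z,x))$. This function and its first derivative are $O^*(1)$.

At $(z,x)=(0,0)$, let $p\triangleq\nabla_zG$, $H\triangleq\nabla^2_{zz}G$ and $\lambda_0\triangleq\lambda(0,0)$, and let $K$ be the $m\times n$ matrix of mixed derivatives $\partial_{x_i}\partial_{z_j}G$. Let $\mathcal L$ be the matrix of Assumption 3 for $\lambda_0$. Differentiating (2), and using that $D_zU(0,0)$ vanishes on $T$, gives
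$$KE=-(JE)^{-\top},\qquad w^\top Hw=w^\top\mathcal Lw\quad\text{for all }w\in T.\tag{3}$$

**Lemma 2.** Let $s\le\sqrt R$, $\|z\|\le R$ and $\|x\|\le\sqrt R$, with $\|U(z,x)\|\le s/(2\delta^3)$. Then
$$\min_{u\in\mathcal G_s}\varphi(z+Eu)\le W(z,x)-\tfrac12\|U(z,x)\|^2+O^*(R^2s^2),\qquad\Psi_s(z)\le W(z,x)+O^*(R^2s^2).$$

**Proof.** We may assume that $\bar h(x)$ is finite. Let $t\triangleq R^2s^2$. The definition of $\bar h$ and Assumption 2 give $x'\in\mathbb B(x,2t)$ such that $h\le\bar h(x)+2t$ on $\mathbb B(x',t^a/M)$. Let $u$ be a point of $t^aQ^{-2}\mathbb Z^m$ nearest to $U(z,x')$. Then $\|f(z+Eu)-x'\|\le t^a/M$ and $\|u-U(z,x)\|\lesssim t$. Thus $u\in\mathcal G_s$, and this point gives both inequalities. □

**Lemma 3.** We have $\|p\|\lesssim R$. Moreover, there exists $R'$ with $R\le R'\lesssim R$ such that
$$\Psi(z)\triangleq\min_{\|x\|\le R'}W(z,x)$$
satisfies, for all $\|z\|\le R$ and $s\le s_0$,
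$$|\Psi(z)|\lesssim R^2,\qquad\Psi(z)\le\Psi_s(z)\le\varphi(z),\qquad\Psi_{s_0}(z)\le\Psi(z)+O^*(R^4).$$

**Proof.** The poll step, (1) and Lemma 2 with $s=\sqrt R$ give
$$W(z,x)\ge\tfrac12\|U(z,x)\|^2-R^2\qquad\text{for }z\in\{0,\pm Re_i\}\text{ and }\|x\|\le\sqrt R.$$
Since $W(0,0)\le\varphi(0)=0$, it follows that $G(\pm Re_i,0)-G(0,0)\ge-R^2$. Taylor's formula gives $\|p\|\lesssim R$.

Hence $\|\nabla_zG(z,x)\|\lesssim R+\|x\|$ for $\|z\|\le R$. Also $\|x\|\le M\|U(0,x)\|$. For $\|z\|\le R$ and $\|x\|\le\sqrt R$, we obtain
$$W(z,x)\ge\frac{\|x\|^2}{2M^2}-O^*(R^2+R\|x\|),\qquad W(z,0)\lesssim R^2.$$
So there is $R'$ with $R\le R'\lesssim R$ such that $W(z,x)>W(z,0)$ whenever $R'<\|x\|\le\sqrt R$. The same bounds give $|\Psi|\lesssim R^2$.

For $u\in\mathcal G_s$, the index $x=f(z+Eu)$ satisfies $\|x\|\lesssim R/\delta^3$. Hence $\|x\|\le\sqrt R$ and $u=U(z,x)$, so that $\varphi(z+Eu)+\frac12\|u\|^2\ge W(z,x)\ge\Psi(z)$. The bound $\Psi_s\le\varphi$ holds because $0\in\mathcal G_s$. The last claim is Lemma 2, applied to an index attaining $\Psi(z)$. □

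Since $F(0,\lambda_0)=p$ and $\|p\|\le1/M$, Assumption 3 applies to $\mathcal L$.

#### 2.2.3 Verification that one branch is not interrupted

**Proposition 1.** For some $u_0$ examined by Algorithm 1, there is an $m\times n$ matrix $X$ with $\|X\|\lesssim1$ such that
$$A=H+\tfrac12(K^\top X+X^\top K)+O^*(\delta^4).\tag{4}$$

**Proof.** For $\xi\in\mathbb R^m$, let $k(\xi)\triangleq\min_{\|x\|\le R'}\{W(0,x)+x^\top\xi\}$. This function is concave and $R'$-Lipschitz. Lemma 3 and a Taylor expansion of $G(z,x)-G(0,x)$ give
$$\Psi_{s_0}(z)=p^\top z+\tfrac12z^\top Hz+k(Kz)+O^*(R^3)\qquad\text{on }\mathbb B(R).$$
We look for a base point at which the finite differences avoid the kinks of $k$.

Put $e_0\triangleq0$, and let $\xi$ minimize $\sum_{j=0}^nk(\xi+\sigma Ke_j)+\|\xi\|^2/(2\delta)$. Write $\xi_j\triangleq\xi+\sigma Ke_j$, and let $x_j$ attain $k(\xi_j)$. The quantities
$$D_j(w)\triangleq k(\xi_j)+x_j^\top w-k(\xi_j+w)$$
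are nonnegative. Minimality of $\xi$ gives
$$\sum_jD_j(w)\le\Big(\frac\xi\delta+\sum_jx_j\Big)^\top w+\frac{\|w\|^2}{2\delta}\qquad\text{for all }w.$$
The linear term must therefore vanish. Thus $\|\xi\|\lesssim\delta R$ and $0\le D_j(w)\le\|w\|^2/(2\delta)$.

By (3), rounding $(KE)^{-1}\xi$ gives an admissible $u_0$ with $\|Kz_0-\xi\|\lesssim R^3$. For this choice, the numerator in the curvature step equals
$$\sigma\tau H_{ij}+\tau(x_j-x_0)^\top Ke_i+O^*(R^3/\delta).$$
Let $X$ have columns $(x_j-x_0)/\sigma$. Dividing by $\sigma\tau=R^{5/2}/2$ and symmetrizing proves (4). □

We now consider only the branch of this pair $(I,u_0)$.

**Proposition 2.** We have $\dim V\le5d$.

**Proof.** Let $\mathcal L_T$ be the compression of $\mathcal L$ to $T$. It has at most $d$ eigenvalues in $]-1/M,1/M[$. Otherwise the span of the corresponding eigenvectors contains a unit vector $w$ with $\mathcal Lw\in T$. Then $\|\mathcal Lw\|<1/M$ and $Jw=0$, which contradicts Assumption 3.

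By (4), the quadratic forms of $A$ and $H$ differ by $O^*(\delta^4)$ on $\ker K$. By (3), the same holds for $A$ and $\mathcal L$ on $T\cap\ker K$.

Suppose that $\dim V>5d$. Then $V\cap T\cap\ker K$ has dimension greater than $3d$, so $\mathcal L_T$ has more than $3d$ eigenvalues below $2\delta<1/M$. More than $2d$ of them are at most $-1/M$. The span of their eigenvectors meets $\ker K$ in dimension greater than $d$. Hence the $d+1$ lowest eigenvalues of $A$ are at most $-1/(2M)$.

The space $V_0$ contains a unit vector $w\in\ker K$. It satisfies $w^\top Hw\le-1/(4M)$, and we choose its sign so that $p^\top w\le0$. Let $w'$ be a point of the net within $\delta$ of $w$. By Lemma 3 and Taylor's formula,
$$\Psi_{s_0}(Rw')\le W(Rw',0)+O^*(R^4)\le-\frac{R^2}{8M}+O^*(\delta R^2)<-\frac\varepsilon2.$$
This contradicts (1). □

**Proposition 3.** The branch never ends in the update step.

**Proof.** Let $s$ be the scale before the update, so that $b=\delta^2s>\sqrt\varepsilon$. Let $z\in\mathcal K$, let $u$ attain $\Psi_s(z)$, and set $y\triangleq z+Eu$ and $x\triangleq f(y)$. Since $\Psi_s(z)\le b^2$, property (1) gives $\|u\|\le2b$. Also $W(z,x)\le b^2$ and $\|x\|\lesssim R$.

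As $\|U(z\pm be_i,x)\|\lesssim b$, Lemma 2 and (1) give $W(z\pm be_i,x)\ge-b^2$. Taylor's formula then gives $\|\nabla_zG(z,x)\|\lesssim b$. By (2), the pair $\eta(z)\triangleq(y,\lambda(z,x))$ satisfies
$$\|F(\eta(z))\|\lesssim b,\qquad\|\eta(z)-(0,\lambda_0)\|\lesssim R.$$

By Assumption 3, the $n$ singular values of $DF(0,\lambda_0)=[\mathcal L,\,-J^\top]$ are at least $1/M$. Its kernel has dimension $m$. Let $P_0$ be the orthogonal projector onto this kernel. On the convex hull of the pairs $\eta(z)$, the derivative $DF$ differs from $DF(0,\lambda_0)$ by $O^*(R)$. Thus, for $z,z'\in\mathcal K$, the difference $w\triangleq\eta(z)-\eta(z')$ satisfies
$$\|w-P_0w\|\lesssim b+R\|w\|.$$
If $\|z-z'\|\ge\delta s/2$, then $\|w\|\ge\delta s/2-4b$, and so $\|P_0w\|\ge\delta s/8$.

The new set $\mathcal C$ therefore maps injectively to a $(\delta s/8)$-separated subset of an $m$-dimensional ball of radius $O^*(R)$. Comparing volumes gives $|\mathcal C|\le(\delta s)^{-d}$. □

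#### 2.2.4 Proof of Theorem 1

**Number of evaluations.** This count holds for any function $\varphi$. There are $R^{-O(d)}$ branches, and $|\mathcal D|\le R^{-O(d)}$. At every scale used,
$$|\mathcal G_s|\le R^{-O(ad)}s^{(1-2a)d}.$$
Steps 1 and 2 cost $R^{-O(ad)}$ evaluations. Since $|\mathcal C|\le s^{-d}$, Steps 3 and 4 cost $R^{-O(ad)}s^{-2ad}$ evaluations at scale $s$. The scales decrease geometrically, and all those used exceed $\sqrt\varepsilon$. The total is $R^{-O(ad)}\varepsilon^{-ad}$, as claimed.

It remains to derive a contradiction from (1) when some $y'\in\mathbb B(r)$ satisfies $\varphi(y')<-\varepsilon$.

**Choice of a target.** Let $P(z)\triangleq\operatorname{dist}(z,\mathbb B(r))^2/(2\delta)$. The function $\Psi$ is continuous, being a minimum of uniformly Lipschitz functions. Let $z^*$ minimize $\Psi+P$ on $\mathbb B(R)$, and let $x^*$ attain $\Psi(z^*)$.

Since $\Psi(y')\le\varphi(y')<-\varepsilon$, we can write $\Psi(z^*)=-\gamma^2$ with $\gamma>0$ and
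$$\gamma^2>\varepsilon+P(z^*).$$
Lemma 3 gives $\gamma\lesssim R$, and so $\|z^*\|\le r+\sqrt{2\delta}\,\gamma\le s_0$. Thus $z^*$ is an interior minimizer of $G(\cdot,x^*)+P$. Since $P$ is radial and vanishes on $\mathbb B(r)$, there is $\beta^*$ such that
$$\nabla_zG(z^*,x^*)=-\beta^*z^*,\qquad\|\beta^*z^*\|\le\gamma\sqrt{2/\delta},\qquad0\le\beta^*\le\frac{\gamma\sqrt{2/\delta}}r.\tag{5}$$

**The index $x^*$ is nearly optimal along $\ker K$.** Let $\|x\|\le R'$ with $\bar h(x)$ finite, and set $q\triangleq\nabla_zG(z^*,x)-\nabla_zG(z^*,x^*)$. Then $\|q\|\lesssim R$, and (2) gives
$$\|q\|\ge\|U(z^*,x)-U(z^*,x^*)\|\ge\|x-x^*\|/M.$$
The function $W(\cdot,x)+P$ has gradient $q$ at $z^*$, and its gradient is $(2/\delta)$-Lipschitz on $\mathbb B(R)$. On this ball it is at least $\Psi(z^*)+P(z^*)$. Evaluating it at $z^*-\delta q/2$ gives
$$W(z^*,x)-W(z^*,x^*)\ge\frac\delta4\|q\|^2\ge\frac\delta{4M^2}\|x-x^*\|^2.$$
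For $z=z^*+\zeta\in\mathbb B(R)$, we also have
$$G(z,x)-G(z,x^*)-G(z^*,x)+G(z^*,x^*)=(x-x^*)^\top\big(K+O^*(R)\big)\zeta.$$
Adding these two relations and minimizing over $\|x-x^*\|$ yields
$$0\le W(z,x^*)-\Psi(z)\lesssim\delta^{-1}\big(\|K\zeta\|+R\|\zeta\|\big)^2.\tag{6}$$

**Accuracy of one Newton point.** Suppose that a Newton step begins with
$$\gamma\le s/\delta\qquad\text{and}\qquad\|c-z^*\|\le s\ \text{ for some }c\in\mathcal C.\tag{7}$$
The first Newton step is reached by Proposition 2, and it satisfies (7).

Let $\Pi$ be the orthogonal projector onto the sum of $V$ and the row spaces of $K$ and $X$. Its rank is at most $7d$. Apply Lemma 1 to a matrix whose rows form an orthonormal basis of its range. This gives a vector $w$ with at most $7d$ nonzero entries, $\|w\|\le n$ and $\Pi(c+sw-z^*)=0$. Rounding $w$ gives a point $z=z^*+\zeta\in\mathcal C+s\mathcal D$ with
$$\|\Pi\zeta\|\le Rs,\qquad\|\zeta\|\le3ns.$$
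In particular, $\|z\|\le R/2$ and $\|K\zeta\|+\|X\zeta\|\lesssim Rs$.

By (2), (5) and (7), every $z'\in\mathbb B(z^*,4ns)$ satisfies
$$\|U(z',x^*)\|\le\gamma\sqrt{2/\delta}+O^*(s)\le s/(2\delta^3),$$
so Lemma 2 applies to $(z',x^*)$. Together with Lemma 3 and (6), this shows that
$$\Psi_s=W(\cdot,x^*)+O^*(R^2s^2/\delta)$$
at $z$ and at all $z+Rse_i$. Therefore
$$v=\nabla_zG(z,x^*)+O^*(Rs/\delta)=-\beta^*z^*+H\zeta+O^*(Rs/\delta).$$

By (5) and (7), $\beta^*\le s/R^2$. The algorithm thus examines $\beta\triangleq s\lfloor\beta^*/s\rfloor$, for which $\|(\beta-\beta^*)z^*\|\le Rs$. Using (4), we obtain
$$v+\beta z=(A+\beta\,\mathrm{Id})\zeta+O^*(\delta^4s).$$
On $V^\perp$, the eigenvalues of $A+\beta\,\mathrm{Id}$ are at least $\delta$. The component of $\zeta$ in $V$ has norm at most $Rs$. The corresponding Newton point therefore satisfies
$$\|z^+-z^*\|\lesssim\delta^3s.\tag{8}$$

**Passage to the next scale.** Lemma 2, (5) and (8) give
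$$\Psi_s(z^+)\le-\gamma^2+\gamma\sqrt{2/\delta}\,\|z^+-z^*\|+O^*(\delta^6s^2)\le-\tfrac34\gamma^2+O^*(\delta^5s^2)\le-\tfrac34\gamma^2+\tfrac14b^2.$$
If $\gamma\ge b$, this value is less than $-\varepsilon/2$, which contradicts (1). Hence $\sqrt\varepsilon<\gamma<b$. The selection step does not end the branch, and $z^+\in\mathcal K$.

By maximality, the new set $\mathcal C$ has a point within $\delta s/2$ of $z^+$. By (8), this point is within $\delta s$ of $z^*$. By Proposition 3, the update step does not end the branch. Since $\gamma<b\le s$, the next Newton step also satisfies (7).

By induction, the branch never ends. This is impossible, since $b$ tends to zero. □

**Proof of Corollary 1.** Each successful call decreases $\varphi$ by at least $\varepsilon/2$, and the first unsuccessful call certifies an $(r,\varepsilon)$-local solution. This proves a).

For b), the sequence $\varphi(y^k)$ is nonincreasing. Let $\|y-y^*\|<r$. Along a subsequence converging to $y^*$, we eventually have $y\in\mathbb B(y^k,r)$, and so $\varphi(y^k)\le\varphi(y)+\varepsilon_k$. Hence the limit is at most the infimum. The reverse inequality holds because the subsequence enters the ball. If $\varphi$ is lower semicontinuous at $y^*$, then $\varphi(y^*)\le\lim_k\varphi(y^k)$. □

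## 3 Illustrative classes of problems

### 3.1 Discontinuous noise and terminal costs

Suppose that each $x$ with $h(x)<+\infty$ is the apex of a truncated cone, of fixed height and aperture, on which $h\le h(x)+L\|\cdot-x\|^\alpha$, with $0<\alpha\le1$. Take $x'$ on the axis of this cone, at a distance proportional to $t^{1/\alpha}$. This gives Assumption 2 with $a=1/\alpha$ and $M$ large enough.

This covers piecewise Hölder noise with jumps of any size, as well as the example of Section 1.1 at the origin. It also covers the piecewise constant terminal costs that motivated [1], when their pieces satisfy the cone condition. For a discretized control problem, $g$ is the running cost and $f$ is the end-point map, and these must satisfy Assumptions 1 and 3.

### 3.2 Hidden constraints and maxima

Suppose that the blackbox returns $g(y)$ when some smooth constraints $f_i(y)\le0$ hold, and $+\infty$ otherwise. Then $h$ equals $0$ on an orthant and $+\infty$ elsewhere. Since the assumptions are local, $d$ only needs to bound the number of constraints whose boundary meets $\mathbb B(y,1/M)$. The gradients of these constraints must be independent.

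Similarly, a maximum of smooth functions has the required form when the differences $g_i-g_0$ have independent gradients, because
$$\max(g_0,\dots,g_d)=g_0+\max(0,g_1-g_0,\dots,g_d-g_0).$$
In both cases $a=1$, and Theorem 1 applies wherever Assumption 3 holds.

### 3.3 Regular subproblems

Assumption 3 is a quantitative form of the statement that $0$ is a regular value of the map $F$. It holds, for $M$ large enough, when the Hessian of the Lagrangian is uniformly positive definite on $\ker Df$ at nearly stationary points.

It is also generic. Let $g$ and $f$ be $C^\infty$, with $f$ a submersion. By Sard's theorem, almost every $w\in\mathbb R^n$ is a regular value of $F$. After replacing $g(y)$ by $g(y)-w^\top y$, compactness gives Assumption 3 on any compact set, for some $M$. This argument does not bound $M$.

## 4 General discussion

### 4.1 Comments on hidden partitions

Under Assumptions 1–3, and at the radius of Theorem 1, knowing the partition can reduce the worst-case cost of a covering step by at most a factor $(Mn)^{O(ad)}$, which is independent of the accuracy. This follows from Theorems 1 and 2.a).

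Algorithm 1 never identifies the partition. In general it could not, since a smooth term $h\circ f$ can be absorbed into $g$.

Knowledge of the partition remains valuable in other respects. The POf applies in infinite dimension, needs no smoothness, and can search large sets of indices. Without the partition, Theorem 2.b) limits the guaranteed radius to $O((\log N)/n)$ for a budget of $N$ evaluations.

### 4.2 Perspectives for future work

Three questions remain open. The first is whether the factor $n^{O(d)}$ can be replaced by a polynomial in $n$ of degree independent of $d$. The second is the largest achievable radius, which lies between $n^{-O(1)}$ and about $(\log N)/n$. The third concerns Corollary 1: each call has the optimal exponent in $\varepsilon$, but we do not know whether the bound $1+2\Delta/\varepsilon$ on the number of calls can be improved.
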